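# Online Scheduling with Individual Delay Constraints over a Rayleigh Fading Channel: Causality Costs log\* M Slots

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how the energy of the best online scheduler depends on the number $M$ of packets when each packet must be delivered within $D$ slots. Packet sizes are i.i.d. and bounded, the energy-rate function is Shannon's, and the fading is i.i.d. Rayleigh. Every online scheduler then has infinite mean energy, so we study the median energy per packet as $M\to\infty$. Offline, it is bounded for every $D\ge2$. Online, there is a threshold at $D=\log^*M$. If $D\ge2$ and $\log^*M-D\to\infty$, the optimum is an explicit affine function of the $D$-fold iterated logarithm of $M$, up to $o(1)$. If $D-\log^*M\to\infty$ and $D\le M^{1/20}$, it exceeds the water-filling energy by $(\kappa+o(1))/(D-\log^*M)^2$, with $\kappa$ explicit. For Nakagami fading with $m<1$, the same threshold result holds with $\ln\ln M/\ln\frac1{1-m}$ in place of $\log^*M$.**

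## I. Introduction

A transmitter can save energy by waiting for a good channel, but a deadline may force it to transmit in a deep fade. The longer it operates, the deeper the fades it must survive.

For *packet streams with deadlines*, optimal offline schedules over static channels were found in [14][15]. Chen, Mitra and Neely [4] treated $M$ packets with individual delay constraints over a fading channel. They characterized the offline optimum and proposed the Derivative Directed (DD) online scheduler. In their Rayleigh fading simulations with $M=100$, the two used comparable energy.

For *a single packet with causal channel information*, dynamic programs were studied in [6][9][10][13]. Lee and Jindal [9] solved the two-slot problem and gave threshold rules for sending a packet in one piece. Their analysis requires the gain $g$ to satisfy $E[1/g]<\infty$, which, as they point out, excludes Rayleigh fading. By contrast, two Rayleigh slots suffice for finite mean energy when both gains are known in advance [3].

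For *average delay constraints*, the excess over the water-filling energy is of the order of the inverse square of the delay, up to logarithmic factors [2][12]. The small-delay regime depends on the fading distribution near zero [1]. These are steady-state results, in which $M$ plays no role.

In this paper, we ask whether the comparison made in [4] survives as $M$ grows: *how large must $D$ be for an online scheduler to keep up with the offline scheduler over $M$ packets?* Since the mean online energy is infinite, we study the energy spent in a typical run, as in Feller's treatment of the St. Petersburg game [5]. For i.i.d. Rayleigh fading and bounded i.i.d. packets, no fixed $D$ suffices, but each extra slot applies one more logarithm to the growth rate. The energy stays bounded exactly when $D\ge\log^*M-O(1)$, and the approach to water-filling is governed by $D-\log^*M$. To our knowledge, this dependence on $M$ has not been studied before.

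Two ingredients have precedents elsewhere. Spending very large energy on successively rarer events produces towers of exponentials in feedback coding (see [7] and its references). The cotangent control used in Section IV is the Brownian pursuit strategy of Lifshits and Setterqvist [11].

Section II gives the model. Section III treats short delay constraints, and Section IV establishes the threshold. Sections V and VI contain numerical examples and conclusions. The longer proofs are in the appendices.

## II. System Model

We use the model of [4] with unit slot duration. Packet $i\in\{1,\dots,M\}$ arrives at the start of slot $i$ and must be delivered by the end of slot $i+D-1$. The sizes $B_i$ are i.i.d., with $0<B_i\le b$ and mean $\mu$. Set $B_i=0$ for $i>M$. Packets may be split arbitrarily, so rates $r_t\ge0$ are feasible if

$$\sum_{i\le t-D+1}B_i\le\sum_{i\le t}r_i\le\sum_{i\le t}B_i,\qquad 1\le t\le M+D-1. \tag{1}$$

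Let $r_{i,t}$ be the amount of packet $i$ sent in slot $t$. Any service order that meets all deadlines satisfies (1), and the same rates then meet all deadlines in first-in-first-out (FIFO) order. Our constructions may therefore ignore the FIFO rule.

The gains $g_t$ are i.i.d., independent of the packets, and gamma distributed with mean 1 and fixed shape $m\in(0,1]$. This is Nakagami-$m$ fading, and $m=1$ is Rayleigh fading. The energy per packet is

$$\mathcal E=\frac1M\sum_{t=1}^{M+D-1}\frac{\phi(r_t)}{g_t},\qquad \phi(r)=e^r-1.$$

This is the function $(2^{2r}-1)/g$ of [4] after a change of data unit. Note that $\phi$ is superadditive: $\phi(x+y)\ge\phi(x)+\phi(y)$.

An *offline* scheduler knows all sizes and gains. For an *online* scheduler, $r_t$ is measurable with respect to the history $\mathcal F_t$, which consists of the sizes and gains through slot $t$ and any independent randomization. Both must always satisfy (1). Define

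$$P_{\rm on}(M,D)=\inf_{\text{online}}\operatorname{median}(\mathcal E),$$

and define $P_{\rm off}(M,D)$ likewise. Both are nonincreasing in $D$. The proofs apply equally to any fixed quantile in $(0,1)$.

Let $L_0(x)=x$, $L_{j+1}(x)=\ln L_j(x)$, and $\log^*M=\min\{j:L_j(M)\le1\}$. Unless stated otherwise, limits are along any sequence of pairs $(M,D)$ with $M\to\infty$, and lower bounds hold along any sequence of schedulers. The symbols $O_P$ and $o_P$ denote orders in probability. Constants $c,C>0$ never depend on $M$, $D$ or the scheduler.

## III. Online Scheduling under Short Delay Constraints

Throughout this section the fading is Rayleigh. We first find the cost of one packet over a channel whose deepest fades have been removed, and then return to the packet stream over the true channel.

### *A. The Cost of Deferring Data*

Suppose that an amount $x$ is buffered, and that keeping an amount $y$ for later costs $A\phi(y)$. The least expected cost is

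$$T_A(x)=E\min_{0\le y\le x}\Big\{\frac{\phi(x-y)}g+A\phi(y)\Big\}.$$

As in the two-slot rule of [9], differentiation gives the minimizer

$$y=\begin{cases}x,&Ag\le e^{-x},\\ (x-\ln Ag)/2,&e^{-x}<Ag<e^x,\\ 0,&Ag\ge e^x.\end{cases} \tag{2}$$

With $\gamma$ denoting Euler's constant, let

$$\psi(x)=(3-\gamma-x)(e^x-1)-2x.$$

*Lemma 1:* Uniformly in $0\le x\le b$ and $A\ge e^b$,

$$T_A(x)=\phi(x)\ln A+\psi(x)+O(\phi(x)/A).$$

*Proof:* See Appendix A. ■

One extra slot thus lowers the price $A$ to about $\ln A$. This suggests the following *price rule* for one packet, with parameter $\Lambda$ and prices $A_j=L_j(\Lambda)$:

1) If $j\ge1$ slots remain after the current one, keep the amount (2) with $A=A_j$, and send the rest.
2) In the last slot, send everything.

Define the *clipped channel* by $\hat g=\max\{g,1/\Lambda\}$.

*Lemma 2:* There are constants $A_*$ and $C$, depending only on $b$, with the following property. If $D\ge2$, $A_{D-1}\ge A_*$ and $x\le b$, then the least expected energy for sending $x$ causally in $D$ slots of the clipped channel is within $C/A_{D-1}$ of

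$$\phi(x)A_D+\psi(x).$$

The same holds for the expected energy of the price rule over that channel.

*Proof:* See Appendix A. ■

### *B. The Iterated Logarithm Law*

*Theorem 1:* Under Rayleigh fading, suppose that $D\ge2$ and $\log^*M-D\to\infty$, as holds for every fixed $D\ge2$. Then

$$P_{\rm on}(M,D)=E[\phi(B)]\,L_D(M)+E[\psi(B)]+o(1). \tag{3}$$

This value is attained by running the price rule separately for each packet, with $\Lambda=M/\sqrt{\ln M}$. The lower bound holds even if all packet sizes are known in advance.

*Proof:* See Appendix B. ■

The same analysis gives the tradeoff between mean energy and reliability.

*Corollary 1:* Under Rayleigh fading, fix $D\ge2$ and allow an online scheduler to leave an expected fraction $\epsilon$ of the packets incomplete. As $\epsilon\to0$, the least mean energy per packet is

$$E[\phi(B)]\,L_D(1/\epsilon)+E[\psi(B)]+o(1),$$

uniformly in $M$.

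*Proof:* See Appendix B. ■

*Remarks*: By Corollary 1, the best loss probability is the reciprocal of a tower of $D$ exponentials in the energy. Truncated channel inversion [8] gives the single exponential for $D=1$.

The ability to idle is essential in (3). For fixed $D$, the rate floor of the DD scheduler [4, Eq. (11)] gives $\phi(r_t)\ge\chi(B_t)$ for a fixed bounded positive function $\chi$. The variables $\chi(B_t)/\max\{g_t,M^{-1/2}\}$ are i.i.d., with mean at least $c\ln M$ and variance $O(\sqrt M)$. By Chebyshev's inequality, the median energy per packet of DD grows at least as a multiple of $\ln M$ for every fixed $D$.

## IV. The Delay Threshold

We now allow any $m\in(0,1]$ and assume $D\le M^{1/20}$. Define

$$J_M=\begin{cases}\log^*M,&m=1,\\[2pt] \ln\ln M\big/\ln\frac1{1-m},&m<1.\end{cases}$$

Let $w(g)=(\ln\lambda g)^+$ be the water-filling rate, with the level $\lambda$ chosen so that $E[w(g)]=\mu$. Put

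$$P_\infty=E\Big[\frac{\phi(w(g))}{g}\Big],\qquad p=\Pr\{\lambda g>1\},\qquad \sigma^2=\operatorname{Var}B+\operatorname{Var}w(g),$$

$$\beta=\frac{\lambda\sigma^2}{p},\qquad \kappa=\frac{\pi^2\lambda\sigma^4}{2p\mu^2}.$$

With $z=r-w(g)$, the *excess cost* of rate $r$ is

$$\rho(r,g)=\frac{\phi(r)-\phi(w(g))}{g}-\lambda z=\lambda(e^z-1-z)+\Big(\frac1g-\lambda\Big)^+\phi(r)\ge0. \tag{4}$$

Let $R=\sum_t\rho(r_t,g_t)$. Since $\sum_t r_t=\sum_iB_i$, Chebyshev's inequality gives, for every online or offline scheduler,

$$M\mathcal E=MP_\infty+R+O_P(\sqrt M). \tag{5}$$

We divide each packet's window into $K\ge0$ *regular* slots followed by $n=D-K\ge1$ *reserve* slots. Let $y_i$ be the amount of packet $i$ left after its regular slots, and let $Y=\sum_iy_i$. Let $u_t$ be the amount sent in slot $t$ from packets that are in their reserve slots. Thus $\sum_tu_t=Y$.

### *A. Lower Bounds*

The first bound says that data is expensive to carry into the last $J_M-O(1)$ slots of its window.

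*Lemma 3:* For every $A>0$ there is an integer $n_A$ such that, if $n\le J_M-n_A$, every online scheduler satisfies

$$R\ge AY-o_P(M/D^2).$$

*Proof:* See Appendix C. ■

The second says that keeping data out of the reserve slots also has a cost.

*Lemma 4:* Fix $\eta\in(0,1)$ and let $K\to\infty$. Every online scheduler satisfies

$$R+\frac{C_\eta}{K}Y\ge\Big(\frac{\kappa}{(1+3\eta)^2}-o_P(1)\Big)\frac M{K^2}.$$

*Proof:* See Appendix C. ■

### *B. A Two-Stage Online Scheduler*

The *reserve stage* uses a decreasing sequence of thresholds. For $m=1$, take $\theta_0=1$ and $\theta_{j+1}=e^{-1/\theta_j}$. For $m<1$, take $\theta_j=\theta\exp(-(1-m)^{-j})$ with a sufficiently small constant $\theta>0$.

Fix an integer $j_0\ge0$. The remainder $y_i$ is sent whole in the first slot $i+K+j$, $0\le j<n$, whose gain is at least $\theta_{j_0+j}$. If there is no such slot, it is sent in the last one. Define

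$$W=\sum_t(1+1/g_t)\phi(u_t).$$

*Lemma 5:* There is an integer $n_*$, independent of $j_0$, with the following property. If $n=\lceil J_M\rceil+n_*-j_0$ and each $y_i$ is independent of $(g_t)_{t\ge i+K}$, then $W=O_P(E[Y])$.

*Proof:* See Appendix D. ■

The *regular stage* varies the water level with the backlog. Fix $\eta\in(0,1)$ and a large constant $\ell$, and set

$$N=(1-\eta)\mu K,\qquad\omega=\frac\pi{N+2\ell},\qquad\delta(q)=-\frac{\sigma^2}{p}\,\omega\cot\big(\omega(q+\ell)\big).$$

Start with an empty FIFO queue, $Q_0=0$. In each slot $t\le M$:

1) Append packet $t$, and serve up to $\tilde r_t=(\ln\lambda g_t+\delta(Q_{t-1}))^+$ from the head of the queue.
2) Remove any excess over $N$ from the head, without transmitting it.

With $\Pi$ denoting projection onto $[0,N]$, the queue length obeys

$$Q_t=\Pi(Q_{t-1}+B_t-\tilde r_t). \tag{6}$$

Data served during its regular slots is transmitted. At the end of slot $i+K-1$, all untransmitted data of packet $i$, including any removed in step 2, passes to the reserve stage. Any of it that is still queued stays in the queue as a placeholder, so (6) is unaffected.

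*Lemma 6:* If $\ell$ is large enough and $K\to\infty$, the regular stage gives $E[Y]=o(M/K^2)$. However the remainders are sent,

$$M\mathcal E\le MP_\infty+\Big(\frac\kappa{(1-\eta)^2}+o_P(1)\Big)\frac M{K^2}+CW.$$

*Proof:* See Appendix D. ■

### *C. Online and Offline Energy*

*Theorem 2:* Let $0<m\le1$, $D\le M^{1/20}$, and $k=D-J_M$.

1) If $k\to-\infty$, then $P_{\rm on}\to\infty$.
2) If $k$ is bounded, then $P_\infty<\liminf P_{\rm on}\le\limsup P_{\rm on}<\infty$.
3) If $k\to\infty$, then
$$P_{\rm on}(M,D)=P_\infty+\frac{\kappa+o(1)}{(D-J_M)^2}. \tag{7}$$

*Proof:* For part 1, take $K=0$, so that $Y/M\to\mu$ in probability. Lemma 3 applies for every fixed $A$, and (5) gives the claim.

For the lower bound in part 3, use Lemma 3 with $A=1$ and $n=\lfloor J_M\rfloor-n_1$. Then $K=k+O(1)$ and $Y\le R+o_P(M/K^2)$. Substituting this in Lemma 4 gives

$$R\ge\big(\kappa(1+3\eta)^{-2}-o_P(1)\big)M/k^2.$$

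Apply (5) and let $\eta\to0$. For the upper bound, use the two-stage scheduler with $j_0=0$. Again $K=k+O(1)$, and Lemmas 5 and 6 give $W=o_P(M/K^2)$. Apply the inequality of Lemma 6 and let $\eta\to0$.

For boundedness in part 2, fix $j_0$ so large that $n\le D$ in Lemma 5, and use the reserve stage alone with delay constraint $n$. Then $M\mathcal E\le W=O_P(M)$.

Finally, suppose that $k$ is bounded and that $(P_{\rm on}-P_\infty)^+\to0$ along a subsequence. Choose $D'\ge D$ with $k'=D'-J_M\to\infty$ so slowly that $k'^2(P_{\rm on}(M,D)-P_\infty)^+\to0$. Since $P_{\rm on}(M,D')\le P_{\rm on}(M,D)$, this contradicts part 3. ■

Note that $k$ may diverge arbitrarily slowly, so the theorem locates the threshold to within a bounded number of slots.

*Corollary 2:* Let $0<m\le1$ and $1/m<D\le M^{1/20}$. The ratio $P_{\rm on}/P_{\rm off}$ is bounded if and only if $D-J_M$ is bounded below. It tends to 1 if and only if $D-J_M\to\infty$.

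*Proof:* By (5), $P_{\rm off}\ge P_\infty-o(1)$. Take $n=\lfloor1/m\rfloor+1$, and send each remainder in the best of its $n$ reserve slots. Since $nm>1$, the reciprocal of the best gain has finite mean. Also $u_t\le nb$, so $\phi(u_t)\le e^{nb}u_t$. Hence $E[W]\le CE[Y]$.

Taking $K=0$ shows that $P_{\rm off}$ is bounded. Taking $K=D-n$ in Lemma 6 shows that $P_{\rm off}\to P_\infty$ whenever $D\to\infty$, and in particular whenever $D-J_M$ is bounded below. Now apply Theorem 2 along subsequences. ■

*Remarks*: Under Rayleigh fading, the scheduler in this proof needs only the gain of the next slot. One slot of exact channel prediction therefore removes the $\log^*M$ shift.

## V. Numerical Examples

Consider Rayleigh fading with constant packets of one bit per channel use, so that $B=2\ln2$ in our units. Then $\phi(B)=3$ and $\psi(B)\approx0.34$. The table evaluates (3) for $D=2$ without its $o(1)$ term. These values illustrate the formula and are not simulation results.

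| $M$ | $\log^*M$ | $L_2(M)$ | $3L_2(M)+0.34$ |
|---|---|---|---|
| $10^2$ | 3 | 1.53 | 4.9 |
| $10^6$ | 3 | 2.63 | 8.2 |
| $10^{12}$ | 4 | 3.32 | 10.3 |

We have $\log^*M\le4$ for all $M\le10^{10^6}$. This slow growth suggests that the infinite mean is no practical obstacle, provided that a few slots are held in reserve and used with rapidly falling thresholds.

## VI. Conclusions

For bounded i.i.d. packets over i.i.d. Rayleigh fading, no fixed delay constraint lets an online scheduler stay within a constant factor of the offline energy as $M$ grows. The required delay is $\log^*M$, up to a bounded number of slots. Below this threshold the median energy follows the iterated logarithm law (3). Above it, for $D\le M^{1/20}$, it follows the shifted inverse-square law (7). Explicit schedulers attain both. When $D-\log^*M$ is bounded, we have shown only that the excess energy is of constant order, and its exact value remains open.

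## Appendix A
## Proof of Lemmas 1 and 2

For Lemma 1, substitute $v=Ag$. Then $T_A(x)=\int_0^\infty f(v)e^{-v/A}dv$, where, by (2),

$$f(v)=\begin{cases}\phi(x),&v\le e^{-x},\\ 2e^{x/2}v^{-1/2}-v^{-1}-1,&e^{-x}<v<e^x,\\ \phi(x)/v,&v\ge e^x.\end{cases}$$

Direct integration gives

$$\int_0^{e^x}f(v)\,dv=(1-e^{-x})+4\phi(x)-2x-(e^x-e^{-x})=3\phi(x)-2x.$$

Since $0\le f\le\phi(x)$, inserting the factor $e^{-v/A}$ changes this integral by at most $e^{2b}\phi(x)/A$. By the standard expansion of the exponential integral, the remaining part is

$$\phi(x)\int_{e^x/A}^\infty\frac{e^{-v}}v\,dv=\phi(x)\big(\ln A-x-\gamma+O(1/A)\big).$$

Adding the two parts proves the lemma.

For Lemma 2, let $V_j(x)$ and $U_j(x)$ be the optimal and price-rule energies with $j$ slots available. Note that $|\psi|\le(b+5)\phi$ on $[0,b]$, and set $C_0=b+6$. We show by induction that

$$(A_j-C_0)\phi\le V_j\le U_j\le(A_j+C_0)\phi\quad\text{on }[0,b]. \tag{8}$$

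For $j=1$, this follows from $E[1/\hat g]=\ln\Lambda+1-\gamma+O(1/\Lambda)$.

If $A_*$ is large, then $A_1e^b\le\Lambda$. Thus for $A\le A_1$, rule (2) sends nothing at gains up to $1/\Lambda$, and clipping does not change $T_A$. Given (8) for some $j<D$, backward induction yields

$$T_{A_j-C_0}(x)\le V_{j+1}(x)\le U_{j+1}(x)\le T_{A_j}(x)+C_0\phi(x)\Pr\{A_jg<e^b\}.$$

By Lemma 1, both outer expressions equal $\phi(x)A_{j+1}+\psi(x)+O(\phi(x)/A_j)$, with a constant depending only on $b$. Since $A_j\ge A_{D-1}\ge A_*$, this gives (8) for $j+1$ when $A_*$ is large. The step $j=D-1$ proves the lemma.

The lower bound uses only that each gain is independent of the information available before its slot. It therefore also holds conditionally on earlier gains, all packet sizes and the randomization.

## Appendix B
## Proof of Theorem 1 and Corollary 1

Let $\Lambda=M/\sqrt{\ln M}$. The hypothesis implies $L_D(M)\to\infty$. We have $L_2(\Lambda)=L_2(M)+o(1)$, and the logarithm is 1-Lipschitz on $[1,\infty)$. Hence $A_D=L_D(M)+o(1)$.

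For any online scheduler, define

$$Z_i=\sum_{t=i}^{i+D-1}\phi(r_{i,t})/\hat g_t.$$

Let $\mathcal G_i$ be generated by all packet sizes, the randomization, and the gains before slot $i$.

Superadditivity gives $Z_i\le\phi(b)\max_{i\le t<i+D}1/\hat g_t$. Since $E[\hat g^{-2}]\le2\Lambda$, it follows that $E[Z_i^2]\le CD\Lambda$. The variables $Z_i-E[Z_i|\mathcal G_i]$ are orthogonal when their indices differ by at least $D$. Their sum thus has variance $O(D^2M\Lambda)$, which is $o(M^2)$ because $D\le\log^*M$. Therefore

$$\frac1M\sum_iZ_i=\frac1M\sum_iE[Z_i|\mathcal G_i]+o_P(1). \tag{9}$$

By Lemma 2, $E[Z_i|\mathcal G_i]\ge\phi(B_i)A_D+\psi(B_i)-o(1)$ uniformly in $i$, with equality up to $o(1)$ for the price rule. The average of $\phi(B_i)A_D+\psi(B_i)$ differs from its mean by $O_P(A_D/\sqrt M)=o_P(1)$. Superadditivity also gives $M\mathcal E\ge\sum_iZ_i$. This proves the lower bound.

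Now let every packet use the price rule. It transmits at a gain below $1/\Lambda$ only in its last slot, which it reaches with probability at most $e^b/A_1$. The probability of any such transmission is therefore at most $Me^b/(\Lambda A_1)\to0$. Outside this event,

$$M\mathcal E=\sum_iZ_i+\sum_tI_t,\qquad I_t=\frac{\phi(\sum_ir_{i,t})-\sum_i\phi(r_{i,t})}{\hat g_t}\ge0.$$

It remains to bound the interaction terms $I_t$. Let $\tau$ be the age $t-i$ of the oldest unfinished packet at the start of slot $t$, with $\tau=0$ if there is none. It is independent of $g_t$, and (2) gives

$$\Pr\{\tau=h\}\le\prod_{j=1}^h\frac{e^b}{A_{D-j}},\qquad1\le h<D.$$

We have $I_t=0$ unless at least two packets transmit. If $\tau=h$, one of them has age at most $h-1$, which requires $g_t\ge e^{-b}/A_{D-h}$. The total rate is at most $(h+1)b$, and $E[g^{-1};g\ge x]\le1+\ln(1/x)$ for $x\le1$. Since $(1+b+\ln A)/A$ decreases for $A\ge1$,

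$$E[I_t]\le\sum_{h=1}^{D-1}\frac{e^{(2h+1)b}}{A_{D-1}^{h-1}}\cdot\frac{1+b+\ln A_{D-h}}{A_{D-h}}\le C\,\frac{\ln A_{D-1}}{A_{D-1}}\to0. \tag{10}$$

Markov's inequality and (9) complete the proof of Theorem 1.

For the upper bound in Corollary 1, use the price rule with $\Lambda=1/\epsilon$, but discard a packet if the gain in its last slot is below $\epsilon$. The loss probability is at most $\epsilon$. Lemma 2 and (10) bound the mean energy.

For the lower bound, take $\Lambda=1/(\epsilon\ln(1/\epsilon))$. Given any scheduler, complete each unfinished packet in its last slot. This raises its $Z_i$ by at most $\Lambda\phi(b)$, so the mean increase per packet is at most $\epsilon\Lambda\phi(b)\to0$. Apply Lemma 2 to the completed schedule, and use $L_D(\Lambda)=L_D(1/\epsilon)+o(1)$. None of these estimates depends on $M$.

## Appendix C
## Proof of Lemmas 3 and 4

For Lemma 3, we use an optimal stopping recursion of the type in [9]. Let $a_0=M^{1/4}$ and $a_{j+1}=\Theta(a_j)$, where

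$$\Theta(a)=E\min\{(1/g-\lambda)^+,a\}=\int_0^a\Pr\Big\{g<\frac1{\lambda+x}\Big\}dx.$$

The function $\Theta$ is nondecreasing, and $\Theta(a)\le a$.

If $m=1$, then $\Theta(a)\ge\frac12\ln a$ for large $a$. By induction, $a_j\ge L_j(M)/8$ for $j\ge1$, as long as $L_j(M)$ exceeds a suitable constant.

If $m<1$, then $\Theta(a)\ge ca^{1-m}$ for $a\ge1$, with $c\le1$. By induction,

$$a_j\ge c^{1/m}a_0^{(1-m)^j}=c^{1/m}\exp\big(\tfrac14(1-m)^{j-J_M}\big),$$

as long as the right side is at least 1. In both cases, $a_n\ge A$ whenever $n\le J_M-n_A$ and $n_A$ is large enough.

Put $v(g)=\min\{(1/g-\lambda)^+,a_0\}$. By (4), $\rho(r,g)\ge v(g)r$, so

$$R\ge\sum_iS_i,\qquad S_i=\sum_{t=i+K}^{i+D-1}v(g_t)r_{i,t}.$$

At these linear prices, an amount $x$ with $j$ slots available has conditional expected cost at least $a_jx$. For $j=1$, this holds because $E[v(g)]=a_1$. The induction step follows by taking expectations in

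$$v(g)(x-y)+a_jy\ge\min\{v(g),a_j\}\,x.$$

Hence $\bar S_i=E[S_i|\mathcal F_{i+K-1},B_i]\ge a_ny_i$.

The variables $S_i-\bar S_i$ are bounded by $ba_0$ and are orthogonal at index distance at least $D$. Their sum is $O_P(D^{1/2}M^{3/4})$, which is $o_P(M/D^2)$ since $D\le M^{1/20}$. This proves Lemma 3.

For Lemma 4, let $N=\mu K$. Choose a smooth, compactly supported function $H$ on $\mathbb R$ with

$$H(x)=-\beta\ln\sin\frac{\pi(x+\eta)}{1+3\eta},\qquad0\le x\le1+\eta.$$

Put $h(q)=H(q/N)$, so that $|h^{(j)}|\le C_jN^{-j}$. Constants in this proof may depend on $\eta$. The identity $\csc^2-\cot^2=1$ gives

$$\frac{\sigma^2}2h''(q)-\frac p{2\lambda}h'(q)^2=\frac\kappa{(1+3\eta)^2K^2},\qquad0\le q\le(1+\eta)N. \tag{11}$$

Write $\xi=B-w(g)$. We claim that for large $N$, all $q$, and all $r\ge0$,

$$\rho(r,g)+h(q+B-r)-h(q)\ge G(q,B,g), \tag{12}$$

where

$$G=h'(q)\xi+\frac{h''(q)}2\xi^2-\frac{h'(q)^2}{2\lambda}\mathbf 1\Big\{\frac1g<\lambda+\frac{C_1}N\Big\}-\frac{C(1+|\xi|^3)}{N^3}.$$

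To see this, let $z=r-w(g)$, so that $q+B-r=q+\xi-z$.

Suppose first that $1/g\ge\lambda+C_1/N$ or $|z|\ge4C_1/(\lambda N)$. Then (4) gives $\rho\ge C_1|z|/N$. In the first case this uses $z=r$, and in the second it uses $e^z-1-z\ge\frac14\min\{z^2,|z|\}$. Thus $\rho+h(q+\xi-z)\ge h(q+\xi)$.

In the remaining case, $z=O(1/N)$ and the indicator equals 1. Taylor's formula gives

$$\rho+h(q+\xi-z)\ge h(q+\xi)+\frac\lambda2z^2-h'(q)z-\frac{C(1+|\xi|)}{N^3},$$

and $\lambda z^2/2-h'(q)z\ge-h'(q)^2/(2\lambda)$. Expanding $h(q+\xi)$ about $q$ proves (12) in all cases.

For the given scheduler, let $Q_t$ be the unsent data of packets $t-K+2,\dots,t$ at the end of slot $t$. With $y_i=0$ for $i\le0$,

$$Q_t=Q_{t-1}+B_t-r_t+u_t-y_{t-K+1}.$$

Sum (12) over $t\le M$ with $q=Q_{t-1}$. Since $h$ is bounded and $C_1/N$-Lipschitz,

$$R+\frac{2C_1}NY+C\ge\sum_{t\le M}G(Q_{t-1},B_t,g_t).$$

The summands have bounded second moments. Replacing them by their conditional means given $\mathcal F_{t-1}$ changes the sum by $O_P(\sqrt M)=o_P(M/K^2)$.

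Since $E[\xi]=0$ and $E[\xi^2]=\sigma^2$, each conditional mean is the left side of (11) at $q=Q_{t-1}$, plus $O(N^{-3})$. This is $O(N^{-2})$ for every $q$. Finally, $Q_{t-1}$ is at most a sum of $K-1$ packet sizes, so $\Pr\{Q_{t-1}>(1+\eta)N\}\to0$ uniformly in $t$. Hence (11) applies in all but $o_P(M)$ slots, which proves Lemma 4.

## Appendix D
## Proof of Lemmas 5 and 6

For Lemma 5, we first show that

$$\sum_{j\ge0}e^{bj}\,E[1+1/g;\,g\ge\theta_j]\prod_{i<j}\Pr\{g<\theta_i\}<\infty. \tag{13}$$

If $m=1$ and $j\ge1$, the expectation is at most $2+1/\theta_{j-1}$, and $\Pr\{g<\theta_i\}\le\theta_i$. The $j$-th term is then at most $3e^{bj}\prod_{i<j-1}\theta_i$, which is summable because $\theta_i\to0$.

If $m<1$, the expectation is at most $C\theta_j^{m-1}$, and $\Pr\{g<\theta_i\}\le C\theta_i^m$. Since

$$m\sum_{i<j}(1-m)^{-i}=(1-m)\big((1-m)^{-j}-1\big),$$

the $j$-th term is at most $C_\theta(Ce^b\theta^m)^j$. This is summable for small $\theta$.

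Deleting the first $j_0$ thresholds replaces (13) by a constant multiple of one of its tails, so the series remains finite.

By the definition of the thresholds, there is an integer $n_*$ such that $\Pr\{g<\theta_j\}\le M^{-2}$ for $j=\lceil J_M\rceil+n_*-1$ and large $M$. This $\theta_j$ is the threshold of the last reserve slot. Thus, with probability at least $1-2/M$, every remainder is sent in a slot whose gain meets its threshold.

Let $x_j\le b$ be the amount sent in slot $t$ from packet $t-K-j$. Then

$$\phi(u_t)=\sum_j\phi(x_j)e^{x_0+\cdots+x_{j-1}}\le\sum_je^{b(j+1)}x_j.$$

On the event above, $W$ is therefore at most

$$\sum_iy_i\sum_{j<n}e^{b(j+1)}\Big(1+\frac1{g_{i+K+j}}\Big)\mathbf 1\{j\text{ is the first index with }g_{i+K+j}\ge\theta_{j_0+j}\}.$$

By independence and (13), this has mean at most $C_{j_0}E[Y]$. Markov's inequality proves Lemma 5.

For Lemma 6, put $s(q)=\omega^{-1}\sin(\omega(q+\ell))$. Then

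$$\delta=-\frac{\sigma^2s'}{ps},\qquad s''=-\omega^2s,\qquad s'^2=1-\omega^2s^2.$$

On $[0,N]$ we have $2\ell/\pi\le s(q)\le\ell+\min\{q,N-q\}$. Take $\ell$ so large that $s\ge1$ and $|\delta|\le1$ there.

*One-step estimates.* Fix $Q_{t-1}=q$ and let $X=B_t-\tilde r_t$. We always have $|\tilde r_t-w(g_t)|\le|\delta|$. Moreover, $\tilde r_t-w(g_t)=\delta\,\mathbf 1\{\lambda g_t>1\}$ unless $|\ln\lambda g_t|\le|\delta|$, which has probability $O(|\delta|)$. The last term of (4) vanishes outside that event and is $O(\delta^2)$ on it. It follows that $\rho(\tilde r_t,g_t)\le C\delta^2$, $E|X|^5\le C$, and

$$E[X]=-p\delta+O(\delta^2),\qquad E[X^2]=\sigma^2+O(|\delta|),\qquad E[\rho(\tilde r_t,g_t)]=\tfrac12\lambda p\delta^2+O(|\delta|^3). \tag{14}$$

Let $F_0=-\ln s$ and $F_{1/2}=s^{-1/2}$. For $\alpha\in\{0,\frac12\}$ and $j=1,2,3$, we have $|F_\alpha^{(j)}|\le Cs^{-j-\alpha}$ on $(-\ell,N+\ell)$. Writing $s=s(q)$, we claim that

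$$F_\alpha(\Pi(q+X))-F_\alpha(q)\le F_\alpha'(q)X+\tfrac12F_\alpha''(q)X^2+Cs^{-3-\alpha}(|X|^3+|X|^5).$$

If $|X|\le s/2$, the function $s(\cdot)$ is at least $s/2$ between $q$ and $q+X$, and projection can only decrease $F_\alpha$. The claim then follows from Taylor's formula. If $|X|>s/2$, the left side is at most $s$, and $s+|F_\alpha'X|+|F_\alpha''|X^2\le Cs^{-4}|X|^5$.

Taking expectations and using (14), the conditional drift $\Delta_\alpha(q)$ of $F_\alpha(Q_t)$ satisfies

$$\Delta_\alpha\le\sigma^2\big(\tfrac12F_\alpha''+F_\alpha's'/s\big)+Cs^{-3-\alpha}, \tag{15}$$

with $C$ independent of $\ell$ and $N$.

*Visits to the boundary.* For $\alpha=\frac12$, (15) reads

$$\Delta_{1/2}\le-\tfrac18\sigma^2s^{-5/2}+\tfrac38\sigma^2\omega^2s^{-1/2}+Cs^{-7/2}.$$

Fix $\ell$ so large that the last term is at most $\sigma^2s^{-5/2}/32$. The middle term obeys the same bound if $\omega^2s^2\le1/12$, and is $O(\omega^{5/2})$ otherwise. Hence $\Delta_{1/2}\le-\sigma^2s^{-5/2}/16+C\omega^{5/2}$. Summing over $t$ and using $0<F_{1/2}\le1$ gives

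$$E\sum_{t\le M}s(Q_{t-1})^{-5/2}=O(MK^{-5/2}). \tag{16}$$

The amount added or removed by the projection in (6) is at most $|X|\,\mathbf 1\{|X|>\min\{q,N-q\}\}$. Its conditional mean is at most $C_\ell s^{-5/2}$. This is immediate if $s\le2\ell$. Otherwise $\min\{q,N-q\}\ge s/2$, and the bound on $E|X|^5$ applies. By (16), the total overflow and the total unused service both have mean $O(MK^{-5/2})$.

The queue always holds the most recent $Q_t$ units of input. For $i\le M-K+1$, data of packet $i$ can therefore remain after slot $i+K-1$ only if $B_{i+1}+\dots+B_{i+K-1}<N$. By Hoeffding's inequality, this has probability at most $e^{-c_\eta K}$ for large $K$. Counting the overflow, this remaining data, and the last $K$ packets, we obtain

$$E[Y]\le O(MK^{-5/2})+bMe^{-c_\eta K}+bK=o(M/K^2).$$

*Energy.* For $\alpha=0$, (14) and (15) give

$$E[\rho(\tilde r_t,g_t)]+\beta\Delta_0\le\frac{\beta\sigma^2s'^2}{2s^2}+\frac{\beta\sigma^2}2\Big(\omega^2-\frac{s'^2}{s^2}\Big)+Cs^{-3}\le\frac\kappa{(1-\eta)^2K^2}+Cs^{-3}.$$

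On $[0,N]$, the function $F_0$ is 1-Lipschitz and is $O(\ln K)$. The variables $\rho(\tilde r_t,g_t)+\beta(F_0(Q_t)-F_0(Q_{t-1}))$ thus have bounded second moments, and their sum differs from the sum of their conditional means by $O_P(\sqrt M)$. With (16), this yields

$$\sum_{t\le M}\rho(\tilde r_t,g_t)\le\Big(\frac\kappa{(1-\eta)^2}+o_P(1)\Big)\frac M{K^2}.$$

By (6), $\sum_t\tilde r_t$ exceeds $\sum_tB_t$ by at most the total unused service. The definition of $\rho$ now gives

$$\sum_{t\le M}\frac{\phi(\tilde r_t)}{g_t}\le MP_\infty+\Big(\frac\kappa{(1-\eta)^2}+o_P(1)\Big)\frac M{K^2}.$$

Finally, set $\tilde r_t=0$ for $t>M$. The actual rate is at most $\tilde r_t+u_t$, and $e^{\tilde r_t}\le1+e\lambda g_t$. Therefore

$$\frac{\phi(r_t)}{g_t}\le\frac{\phi(\tilde r_t)+e^{\tilde r_t}\phi(u_t)}{g_t}\le\frac{\phi(\tilde r_t)}{g_t}+C\Big(1+\frac1{g_t}\Big)\phi(u_t).$$

Summing over $t$ proves Lemma 6.

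## References

[1] R. A. Berry, "Optimal power-delay tradeoffs in fading channels: Small-delay asymptotics," *IEEE Trans. Info. Theory*, vol. 59, no. 6, 2013.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Info. Theory*, vol. 48, no. 5, pp. 1135–1149, 2002.

[3] G. Caire, G. Taricco, and E. Biglieri, "Optimum power control over fading channels," *IEEE Trans. Info. Theory*, vol. 45, pp. 1468–1489, 1999.

[4] W. Chen, U. Mitra, and M. J. Neely, "Energy-efficient scheduling with individual delay constraints over a fading channel," *Proc. WiOpt*, 2007.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed., Ch. X. Wiley, 1968.

[6] A. Fu, E. Modiano, and J. Tsitsiklis, "Optimal transmission scheduling over a fading channel with energy and deadline constraints," *IEEE Trans. Wireless Communications*, vol. 5, no. 3, pp. 630–641, 2006.

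[7] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Info. Theory*, vol. 56, no. 1, 2010.

[8] A. J. Goldsmith and P. P. Varaiya, "Capacity of fading channels with channel side information," *IEEE Trans. Info. Theory*, vol. 43, pp. 1986–1992, 1997.

[9] J. Lee and N. Jindal, "Energy-efficient scheduling of delay constrained traffic over fading channels," arXiv:0807.3332, 2008.

[10] J. Lee and N. Jindal, "Asymptotically optimal policies for hard-deadline scheduling over fading channels," arXiv:0906.5397, 2009.

[11] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[12] M. J. Neely, "Optimal energy and delay tradeoffs for multi-user wireless downlinks," *IEEE INFOCOM*, 2006.

[13] R. Negi and J. Cioffi, "Delay-constrained capacity with causal feedback," *IEEE Trans. Info. Theory*, vol. 48, pp. 2478–2494, 2002.

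[14] E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Networking*, vol. 10, no. 4, pp. 487–499, 2002.

[15] M. A. Zafer and E. Modiano, "A calculus approach to minimum energy transmission policies with quality of service guarantees," *IEEE INFOCOM*, pp. 548–559, 2005.
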